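# Ladders Are the Only Obstacle to Short Rerouting Schedules for Acyclic Flow Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks on which network topologies congestion-free rerouting is fast whenever it is possible at all. We consider $k\ge 2$ unsplittable flows with arbitrary demands and capacities, where the old and the new path of each flow together form an acyclic graph.

The answer is governed by the largest $\lambda$ such that the topology has the $2\times\lambda$ grid, or *ladder*, as a minor. Every feasible instance has a schedule with $k^{O(\lambda)}$ rounds, however large the network and however long the paths. Conversely, every topology with $\lambda\ge 8$ carries a feasible instance that needs $\Omega(k\lambda)$ rounds. Hence a class of topologies guarantees boundedly many rounds if and only if it excludes a ladder.

Both bounds are tight, for all $k$ and all large $\lambda$, up to their hidden constants. In particular, two flows in a planar network of maximum degree three can need a number of rounds exponential in $\lambda$.

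## 1 Introduction

A software-defined network moves its flows to new paths by replacing forwarding rules. The switches apply these replacements asynchronously. To avoid overloading a link, the controller therefore works in rounds, and the number of rounds measures the duration of the update.

Amiri, Dudycz, Parham, Schmid and Wiederrecht [1] studied this problem when the two paths of each flow form an acyclic graph. They compute a shortest schedule for two flows in linear time, and they prove that feasibility is NP-hard for six flows. They also enumerated two-flow instances on more than a hundred real topologies, and none needed more than six rounds.

That experiment measures a property of the topology rather than of an instance: the worst number of rounds over all routes and capacities. An operator cares about this quantity, since the topology is fixed long before the updates are known. *Which topologies guarantee short schedules, and how short?*

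### 1.1 A Simple Example

Take a ladder with a top rail, a bottom rail and rungs $1,\dots,8$. The *detour $(i,j)$* goes down rung $i$, along the bottom rail and up rung $j$. Two unit flows travel along the top rail from left to right, with the following exceptions. The new blue path takes the detours $(1,4)$ and $(5,8)$, and the old red path takes the detour $(3,6)$. The top edge between rungs 3 and 4 and the bottom edge between rungs 5 and 6 have capacity 1. All other edges have capacity 2.

Red cannot return to the top rail until blue has moved to its first detour. Blue cannot move to its second detour until red has returned. A longer ladder gives a longer sequence of forced steps.

Now take a string of rings, in which consecutive rings share one vertex. A flow may change sides in every ring, but the rings can all be handled in parallel. So long paths and many changes do not by themselves cause long schedules.

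### 1.2 Our Contributions

Let $\lambda(H)$, the *ladder number* of a topology $H$, be the largest $\lambda$ such that the $2\times\lambda$ grid is a minor of $H$. Let $\rho_k(H)$ be the maximum length of a shortest schedule, over all feasible instances on $H$ with at most $k$ acyclic flow pairs.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $k\ge2$ and every topology $H$ with ladder number $\lambda$,*
$$(k-1)\left\lfloor \frac{\lambda-2}{6}\right\rfloor\;\le\;\rho_k(H)\;\le\;k^{C\lambda}.$$

Thus, for any fixed $k\ge 2$, the parameter $\rho_k$ is bounded on a class of topologies exactly when the class excludes some ladder as a minor. In particular, a class that is fast for two flows is fast for every fixed number of flows.

The distance between the two bounds cannot be closed.

**Theorem 2.** *Let $k\ge2$.*

1. *The $2\times\lambda$ grid satisfies $\rho_k\le 2k\lambda+2$.*
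2. *For every $h\ge1$ there is a planar topology $H$ with $\lambda(H)\le 32h+33$ and $\rho_k(H)\ge k^{h/2}-1$. For $k\le3$ it has maximum degree three.*

The upper bound also has an algorithmic consequence, which contrasts with the hardness result of [1].

**Corollary 3.** *Given an instance $G$ with $k\ge 2$ acyclic flow pairs and an upper bound $\lambda$ on the ladder number of its topology, one can find a shortest schedule, or report that none exists, with $2^{k^{O(\lambda)}}|G|$ operations.*

The main work lies in the upper bound of Theorem 1. An argument of Huynh, Joret, Micek, Seweryn and Wollan [9] can be adapted to give $(k\lambda)^{O(\lambda)}$ rounds. It loses a factor polynomial in $\lambda$ for every rung that it finds, so for few flows it misses the correct exponent. We grow *three* rails at once and decide only at the end which two to keep. The polynomial loss is then paid once per flow instead of once per rung.

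### 1.3 Paper Organization

Section 2 fixes the model. Section 3 proves the upper bound and Corollary 3. Section 4 constructs instances with long schedules and completes the proofs of Theorems 1 and 2. Section 5 discusses related work, and Section 6 concludes.

## 2 A Formal Model

We use the model of [1]. A *topology* $H$ is a finite simple undirected graph with at least one edge. Its edges can be used in both directions.

**Definition 4 (Instance).** An instance on $H$ consists of distinct vertices $s,t$, a capacity for each direction of each edge, and a family of flows. Flow $i$ has a positive demand and two directed $s$–$t$ paths, the old path $F_i^o$ and the new path $F_i^u$. The old paths together respect the capacities, and so do the new paths. Each digraph $F_i^o\cup F_i^u$ is acyclic. The union over all flows may contain directed cycles.

**Definition 5 (Schedule).** Resolving the update $(v,i)$ deactivates the edge of $F_i^o$ leaving $v$ and activates the edge of $F_i^u$ leaving $v$, where these exist. A set of resolved updates is *valid* if the active edges take every flow from $s$ to $t$ and the resulting paths respect the capacities. A *schedule* is an ordered partition of the updates into *rounds* such that each subset of a round, together with all earlier rounds, is valid. An instance is *feasible* if it has a schedule.

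**Blocks.** We recall the decomposition from [1, 2]. By acyclicity, $F_i^o$ and $F_i^u$ visit their common vertices in the same order. Between two consecutive common vertices, they either use the same edge or form a cycle of $H$. Such a cycle, labelled with its flow, is a *block*. It has an old side and a new side. Resolving the update at its first vertex *switches* the block. Every vertex lies in at most $2k$ blocks.

A flow cannot bypass a common vertex. Hence all flows reach $t$ if and only if the following two conditions hold.

- In each unswitched block, no inner vertex of the old side has been updated.
- In each switched block, all inner vertices of the new side have been updated.

The load of a directed edge then depends only on which of the blocks containing it are switched.

**Definition 6 (Chain).** A *chain* of length $L$ is a sequence of $L$ distinct blocks in which consecutive blocks share an edge of $H$. A *run* is a contiguous subsequence of a chain.

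The union of a nonempty chain is 2-connected.

**Ladders.** A *ladder* consists of two disjoint paths, the *rails*, and $h\ge0$ pairwise disjoint paths, the *rungs*. Each rung joins the two rails and has no inner vertex on them, and the rungs meet both rails in the same order. A rail may be a single vertex. The ladder is *rooted at $x,y$* if its rails start at $x$ and $y$.

The $2\times h$ grid has maximum degree at most three, so $\lambda(H)$ is the maximum number of rungs of a ladder in $H$. We use two classical facts. For a path $K$ with a fixed direction, we write $<$ for the order of its vertices and $K[a,b]$ for a subpath.

**Fact 7.** *Two disjoint paths in $H$ are joined by at most $\lambda(H)^2$ pairwise disjoint paths.*

Indeed, among $\lambda^2+1$ such paths, some $\lambda+1$ are monotonically ordered, by the Erdős–Szekeres theorem [6].

**Fact 8 (Dirac's vine lemma [5]; see also [4]).** *Let $K$ be an $x$–$y$ path in a 2-connected graph, $x\ne y$. There are internally disjoint paths $E_1,\dots,E_m$, where $E_i$ has only its ends $u_i,v_i$ in common with $K$, such that*
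$$x=u_1<u_2<v_1\le u_3<v_2\le\dots\le u_m<v_{m-1}<v_m=y.$$
*For $m=1$ this means $u_1=x$ and $v_1=y$.*

## 3 Short Schedules Without Long Ladders

Throughout this section, we fix an instance with at most $k$ flows on a topology of ladder number $\lambda$, where $k\ge2$.

### 3.1 From Schedules to Chains

**Lemma 9.** *If the instance is feasible and every chain has length at most $L$, then there is a schedule with at most $L+2$ rounds.*

*Proof.* Resolve the updates of some schedule one at a time, and let $\prec$ be the order in which the blocks are switched. Let $r(b)$ be the maximum length of a $\prec$-increasing chain ending in $b$.

Switch $b$ in round $r(b)+1$. Update the inner vertices of old sides in round $L+2$, and resolve all remaining updates in round 1. Then every flow always reaches $t$.

If two blocks $b\prec b'$ contain an edge $e$, then $r(b)<r(b')$. So at any moment, the switched blocks among those containing $e$ form an initial segment under $\prec$. The load of $e$ therefore also occurred in the original schedule. ∎

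It remains to bound the length of chains. Our first bound adapts the proof of [9, Lemma 11].

**Lemma 10.** *Every chain has length less than $\gamma^{\lambda+1}$, where $\gamma=2k(\lambda^2+2)+1$.*

*Proof.* Let $B$ be the union of a chain of length at least $\gamma^h$, and let $x,y$ be distinct vertices of $B$. We show by induction that $B$ contains a ladder with $h$ rungs rooted at $x,y$. The case $h=0$ is trivial.

Take internally disjoint $x$–$y$ paths $Q_1,Q_2$ in $B$. Apply Fact 7 and Menger's theorem to their interiors. This gives a set $X\supseteq\{x,y\}$ of at most $\lambda^2+2$ vertices such that no component of $B-X$ meets both paths.

At most $\gamma-1$ blocks meet $X$, so some run of length at least $\gamma^{h-1}$ avoids $X$. Its union $B'$ misses one of the two paths, say $Q_1$.

Take two disjoint $Q_1$–$B'$ paths in $B$. By induction, $B'$ has a ladder with $h-1$ rungs rooted at their ends. Prolong its rails along these paths and then along $Q_1$ to $x$ and $y$. The part of $Q_1$ between the two paths is one more rung. ∎

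### 3.2 Growing Three Rails

Let $W$ be a graph with two distinct vertices $x,y$, called its *poles*. A *piece* of $W$ is a subgraph $W'$ with two distinct poles $x',y'$ such that every other vertex of $W'$ differs from $x,y$ and has all its $W$-edges in $W'$. A piece of a piece is again a piece.

A ladder *leads to* $W'$ if its rails run from $\{x,y\}$ to $\{x',y'\}$ and contain no other vertex of $W'$, and its rungs avoid $W'$. Such a ladder can be concatenated with any ladder in $W'$ rooted at $x',y'$.

The next lemma finds a smaller piece. Either this piece retains much of a given path, or a long ladder leads to it.

**Lemma 11.** *Let $W$ be a 2-connected graph with poles $x,y$, maximum degree at most $\Delta$ and ladder number at most $\lambda$. Let $K$ be an $x$–$y$ path with $M\ge1$ marked edges. Then there are a piece $W'$ with fewer edges than $W$ and a ladder with $g\ge0$ rungs leading to $W'$ such that $W'$ contains at least*
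$$\frac{M}{6\lambda^3(4\Delta)^{24g+30}}$$
*marked edges.*

*Proof.* We picture $K$ as running from left to right.

**Step 1: Choosing an ear.** Take $E_1,\dots,E_m$ from Fact 8. The paths $E_i$ with odd $i$, joined by the segments $K[v_i,u_{i+2}]$, form a rail. Those with even $i$ form a second rail in the same way. The segments $K[u_{i+1},v_i]$ with odd $i<m$ are disjoint rungs. Hence $m\le2\lambda+1\le3\lambda$.

The segments $K[u_i,v_i]$ cover $K$. So one of them, which we call $K_0=K[l_0,r_0]$, has at least $M/(3\lambda)$ marked edges. Let $R$ be the $x$–$y$ path obtained from $K$ by replacing $K_0$ with the corresponding $E_i$. Then $R$ meets $K_0$ only in $l_0$ and $r_0$.

**Step 2: A hierarchy of intervals.** A *bridge* is one of the following:

- an edge not in $R\cup K_0$ with both ends in $R\cup K_0$;
- a component of $W-V(R\cup K_0)$, together with its edges to $R\cup K_0$.

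The vertices of a bridge in $R\cup K_0$ are its *attachments*, and its other vertices are *inner*. A bridge *leaves* a subpath $I$ of $K_0$ if it has an attachment in the interior of $I$ and an attachment outside $I$.

The only *interval of level 0* is $K_0$. Let $I$ be an interval of level $j$. If no bridge leaves $I$, we call $I$ an *atom*. Otherwise, cut $I$ at every interior vertex that is an attachment of a bridge leaving $I$. These vertices are *split points of level $j$*. The resulting subpaths, which share their ends, are intervals of level $j+1$ with parent $I$. The atoms partition the edges of $K_0$.

The hierarchy has two properties.

**(P1)** *A bridge leaving an interval $I\ne K_0$ has all its attachments in the parent of $I$.* Otherwise it would leave the parent, and its attachment in the interior of $I$ would have split the parent.

**(P2)** *All intervals that a given bridge leaves have the same level.* Suppose it leaves $I$ of level $j$ and $I'$ of a larger level. By (P1), its attachments lie in the level-$j$ ancestor of $I'$. One of them is interior to $I$, so this ancestor is $I$. Then the bridge does not leave $I$, a contradiction.

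If a bridge leaves some interval, we call the level in (P2) the *level of the bridge*.

For an atom $J$, let $W_J$ consist of $J$ and all bridges attached to its interior. This is a piece whose poles are the ends of $J$, and it contains no edge of $R$. Its bridges leave no interval, so they have no level. The two parts of $K$ outside $J$ form a ladder without rungs that leads to $W_J$. If $K_0$ is an atom we are therefore done, so assume it is not.

For every split point $v$, fix a path $A(v)$ through a bridge leaving the interval split by $v$, from $v$ to an attachment $q(v)$ outside that interval. If $v$ has level 0, then $q(v)\in R-\{l_0,r_0\}$. If $v$ has level $j\ge1$, then one end $p(v)$ of the interval lies strictly between $v$ and $q(v)$. By (P1), $p(v)$ is interior to the parent interval, so it is a split point of level $j-1$.

Consider an atom $J$ of level $h+1$, and let $I_j(J)$ be the interval of level $j$ containing it. Choose an end $v_h(J)$ of $J$ that is a split point of level $h$, and put $q_h(J)=v_h(J)$. For $j=h-1,\dots,0$ put
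$$v_j(J)=p(v_{j+1}(J)),\qquad q_j(J)=q(v_{j+1}(J)).$$
Then $v_j(J)$ is an end of $I_{j+1}(J)$ and is interior to $I_j(J)$. Moreover, $q_j(J)\in I_j(J)$. Unless $J=I_{j+1}(J)$, the vertex $q_j(J)$ lies strictly on the side of $v_j(J)$ opposite to $I_{j+1}(J)$.

**Step 3: The initial tree.** Add the paths $A(v)$ of level 0 one at a time, following each from $v$ only until it meets $R$ or an earlier path. This produces disjoint trees. Each has exactly one vertex on $R$, its root, and its leaves are split points of level 0.

Every tree contains a path from $R$ to the interior of $K_0$. By Fact 7 there are at most $\lambda^2$ trees. So there is a tree $T_0$, with root $z_0\notin\{l_0,r_0\}$, such that the atoms with $v_0(J)\in T_0$ have at least $M/(3\lambda^3)$ marked edges in total.

Sort these atoms by decreasing number of marked edges. Since $\sum_{N\ge1}1/(2N^2)<1$, there is an $N$ such that each of the first $N$ atoms has at least
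$$\frac{M}{6\lambda^3N^2}\tag{1}$$
marked edges. Let $\mathcal A_0$ be the set of these $N$ atoms. It suffices to find a ladder with $g$ rungs leading to $W_J$, for some $J\in\mathcal A_0$, such that
$$N\le(4\Delta)^{12g+15}.\tag{2}$$
If $N\le4\Delta$, the ladder without rungs will do. Assume $N>4\Delta$.

**Step 4: The process.** We grow three disjoint paths, again called rails, from $l_0,r_0,z_0$. We also collect rungs between pairs of rails. These rungs are internally disjoint from the rails and from each other, but they may share ends.

The current ends of the rails are called $l,r,z$, and these names may pass from one rail to another. We also maintain a level $j$, a nonempty set $\mathcal A\subseteq\mathcal A_0$, and a tree $T$ rooted at $z$. Let $V=\{v_j(J):J\in\mathcal A\}$, and let $Y_j$ be the set of inner vertices of bridges of level greater than $j$. The invariants are as follows.

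- **(I1)** The vertices $l<r$ lie on $K_0$. Every $J\in\mathcal A$ has level greater than $j$ and satisfies $l<v_j(J)<r$. Both $I_{j+1}(J)$ and $q_j(J)$ lie in $K[l,r]$.
- **(I2)** The set of leaves of $T$ is $V$, and $z\notin V$. The tree meets $K[l,r]$ only in $V$, and it avoids $Y_j$.
- **(I3)** The rails and rungs meet $T\cup K[l,r]\cup Y_j$ only in $l,r,z$.

Initially the rails are single vertices, $j=0$ and $\mathcal A=\mathcal A_0$. The tree $T$ is the part of $T_0$ joining $z_0$ to $V$.

While $|\mathcal A|>4\Delta$, we make a *move*. First we choose a *pivot* $w$ and a set of *candidates*.

- If $|V|=1$, the pivot is the only leaf of $T$, and all atoms of $\mathcal A$ are candidates.
- If $|V|\ge2$, let $b$ be the first vertex of $T$, starting from the root, that has at least two children. Choose a child whose subtree contains $v_j(J)$ for at least $|\mathcal A|/\Delta$ atoms $J\in\mathcal A$. These atoms are the candidates. The pivot is any leaf in the subtree of another child.

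The pivot is a split point of level $j$, so each $I_{j+1}(J)$ lies on one side of it. Classify the candidates by this side, and by whether $q_j(J)$ lies strictly on the other side. Replace $\mathcal A$ by a largest class. It has at least $|\mathcal A|/(4\Delta)>1$ members.

Suppose that the chosen class lies to the right of $w$; the other case is symmetric. There are two kinds of moves.

*Pruning: $q_j(J)\ge w$ for the chosen atoms.* This case requires $|V|\ge2$. Indeed, if $V=\{w\}$, such an atom is itself the interval of level $j+1$ immediately to the right of $w$, and so it is the only member of $\mathcal A$ on that side.

Extend the rail at $z$ along $T$ to $b$, and the rail at $l$ along $K$ to $w$. Add the $b$–$w$ path of $T$ as a rung. The new ends are $(l,r,z):=(w,r,b)$. The new tree consists of the paths of $T$ from $b$ to the remaining vertices $v_j(J)$.

These vertices lie strictly to the right of $w$, which gives (I1) and (I2). The new rung meets the new tree only in $b$, which gives (I3).

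*Descent: $q_j(J)<w$ for the chosen atoms.* These atoms have level greater than $j+1$. Extend the rail at $z$ along $T$ to $w$.

For each chosen atom, the path $A(v_{j+1}(J))$ ends on $K[l,w]-w$. In the union of these paths with $K[l,w]-w$, take a minimal tree joining $l$ to all the vertices $v_{j+1}(J)$. This is the new tree. The new ends are $(l,r,z):=(w,r,l)$, and the new level is $j+1$.

Invariant (I1) holds because $I_{j+1}(J)\subseteq K[w,r]$ contains $I_{j+2}(J)$ and $q_{j+1}(J)$, and has $v_{j+1}(J)$ in its interior. The vertices $v_{j+1}(J)$ have degree one in the union above, and the bridges used have level $j+1$. With (P2), this gives (I2). The new tree lies in the old set $K[l,r]\cup Y_j$, which the extension of the rail meets only in $w$. This gives (I3).

*Two descents in a row.* In this case the second descent also adds a rung. Let $l$ and $w$ refer to the first descent, as above. The second descent extends the rail at $l$ through the tree just built. Let $c$ be the rightmost vertex of $K[l,w]-w$ on this extension, possibly $l$ itself. Add $K[c,w]$ as a rung. Its inner vertices lie on no earlier rail or rung. After the second descent they are also outside the current tree and interval, and $w$ is still the end of a rail. So the invariants persist.

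**Step 5: Counting rungs.** Of any two consecutive moves, at least one adds a rung. Each rung is attached at the current end of a rail or on a stretch added in the same move. The rungs therefore meet every rail in the order of their creation, with ties allowed.

A vertex lies on at most two rungs. To see this, note that each rung has one end at a pivot and the other at a *departure vertex*, namely $b$ or $c$. A vertex serves as the pivot end of at most one rung. It is also the departure vertex of at most one rung:

- After a rung departs from $c$, the rail already ends beyond $c$.
- After a rung departs from $b$, the root $b$ has only one child. The next move therefore carries the rail beyond $b$ without adding a rung there.

Now consider the state just before the last move that makes $\mathcal A$ smaller, and let $\tau$ be the number of moves made so far. Then $N\le(4\Delta)^{\tau+2}$, and there are at least $\lfloor\tau/2\rfloor$ rungs.

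Choose two rails joined by at least a third of the rungs, and discard the other rail. Keep every second rung between the chosen rails; these are pairwise disjoint. Discard the last of them, if there is one, so that the rest avoid $l,r,z$. We are left with $g\ge\lfloor\tau/2\rfloor/6-1$ rungs. Hence $\tau\le12g+13$, which is (2).

**Step 6: Connecting both ends.** In the chosen state, some atom of $\mathcal A$ lies to the left of some leaf of $T$, and some atom lies to the right of some leaf. For $|V|\ge2$, an atom belonging to the leftmost leaf lies to the left of the rightmost leaf, and symmetrically. For $|V|=1$, the next move keeps all atoms on one side of the pivot. Since it makes $\mathcal A$ smaller, both sides contain atoms.

We can therefore extend the two chosen rails to the ends of an atom $J\in\mathcal A$.

- If they end at $l$ and $r$, take any $J\in\mathcal A$ and extend both along $K$.
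- If they end at $l$ and $z$, take $J$ to the left of a leaf $v$. Extend the first rail along $K$ to the left end of $J$. Extend the second along $T$ to $v$, and then along $K$ to the right end of $J$.
- If they end at $z$ and $r$, proceed symmetrically.

By (I2) and (I3), the rails remain disjoint and the extensions avoid the kept rungs. We have used neither the interior of $J$ nor any bridge without a level. So the ladder meets $W_J$ only in the last vertices of its rails.

Finally, bridges of positive level have all their attachments in $K_0$. The ladder therefore meets $R$ only in the first vertices of its two rails. Prolong the rails along $R$, in opposite directions, to $x$ and $y$. The resulting ladder leads to $W_J$, and (1) and (2) give the claimed bound. ∎

### 3.3 Paying Once per Flow

Let $U$ be the undirected union of all old and new paths, with poles $s,t$. Its maximum degree is at most $4k$. A block *crosses* a piece of $U$ if it has edges both inside and outside the piece.

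**Lemma 12.** *Let $W$ be a piece of $U$.*

1. *If an old or new path has an edge in $W$, then its edges in $W$ form one path between the poles.*
2. *At most $2k$ blocks cross $W$.*
3. *If a block of some flow crosses $W$, then no block of that flow is contained in $W$.*

*Proof.* Take a maximal subpath of $W$-edges in an old or new path. Each of its ends is $s$, is $t$, or is incident with an edge outside $W$. So its ends are the two poles, which proves the first claim. In the same way, a crossing block contains both poles, which proves the second.

Suppose a block of flow $i$ is contained in $W$. Then both paths of flow $i$ traverse $W$ from pole to pole, and by acyclicity they do so in the same direction. The poles are common vertices, so every block of flow $i$ lies before, between or after them. Thus none crosses $W$. ∎

**Lemma 13.** *Every chain has length at most $\alpha^k\beta^\lambda$, where $\alpha=30k^2\lambda^3(16k)^{30}$ and $\beta=(16k)^{24}$.*

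*Proof.* We prove the following statement by induction on the number of edges of $W$. The lemma is the case $W=U$.

> Let $W$ be a piece of $U$ containing a chain $\mathcal C$ of length $L\ge1$ whose blocks belong to at most $f$ flows. Then $W$ contains a ladder with $h$ rungs, rooted at its poles, such that $L\le\alpha^f\beta^h$.

Suppose first that a piece $W'$ of $W$ with fewer edges contains $\mathcal C$. By Lemma 12(1), a flow path through $W'$ provides two disjoint paths from the poles of $W$ to those of $W'$. Apply induction to $W'$ and prolong the rails along these paths.

Now assume there is no such piece. We claim that $W$ is 2-connected. It is a union of paths between its poles, so a cut vertex would separate the poles and split $W$ into two smaller pieces. One of them would contain the 2-connected union of $\mathcal C$, contrary to our assumption.

Choose a flow that owns at least $L/k$ blocks of $\mathcal C$. Let $K$ be the part of its old path in $W$, and mark one edge on the old side of each of these blocks. Lemma 11, with $\Delta=4k$, gives a smaller piece $W'$ and a ladder with $g$ rungs leading to it. The number $M'$ of marked edges in $W'$ satisfies
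$$L\le 6k\lambda^3(16k)^{30}\beta^gM'=\alpha\beta^g\,\frac{M'}{5k}.\tag{3}$$
If $M'\le4k$, this ladder already suffices.

Otherwise, by Lemma 12(2), at least $M'-2k\ge M'/2$ blocks of $\mathcal C$ are contained in $W'$. Group them into maximal runs. A block of $\mathcal C$ next to such a run crosses $W'$, so there are at most $2k+1$ runs. The longest run $\mathcal C'$ has length
$$L'\ge \frac{M'}{4k+2}\ge\frac{M'}{5k}.$$

Since $W'$ does not contain all of $\mathcal C$, the run $\mathcal C'$ has a neighbour in $\mathcal C$. This neighbour crosses $W'$. By Lemma 12(3), its flow does not occur in $\mathcal C'$, so $\mathcal C'$ involves at most $f-1$ flows.

By induction, $W'$ has a ladder with $h'$ rungs, rooted at its poles, such that $L'\le\alpha^{f-1}\beta^{h'}$. Concatenate the two ladders. By (3), $L\le\alpha^f\beta^{g+h'}$. ∎

*Proof of the upper bound in Theorem 1.* If $k\ge\lambda$, Lemma 10 bounds the length of every chain by $k^{O(\lambda)}$. If $k<\lambda$, Lemma 13 bounds it by $\lambda^{3k}k^{O(\lambda)}$, and
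$$\lambda^k=k^k(\lambda/k)^k\le k^\lambda2^\lambda\le k^{2\lambda}.$$
In both cases Lemma 9 completes the proof. ∎

The bound extends to flows with individual sources and terminals. Adding a common source and a common terminal changes the ladder number by at most a constant factor, because deleting a vertex from a ladder with $h$ rungs leaves a ladder with at least $(h-1)/2$ rungs.

*Proof of Corollary 3.* Let $L=k^{O(\lambda)}$ bound the length of chains. By Lemma 9, it suffices to test each length $\ell\le L+2$. By Section 2, an assignment of switching rounds in $\{1,\dots,\ell\}$ extends to a schedule exactly when the following conditions hold.

- No block with an inner vertex on its new side is switched in round 1.
- No block with an inner vertex on its old side is switched in round $\ell$.
- Every directed edge respects its capacity in every round, whichever subset of that round's switches has taken effect.

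Join two blocks if they share an edge. Paths in this graph are chains, so a depth-first search forest has depth at most $L$. The blocks containing a given edge form a clique and hence lie on one root-to-leaf path. Each condition thus involves only a block and some of its ancestors. Dynamic programming over the forest needs at most $\ell^L$ table entries per block, which gives the stated bound. ∎

## 4 Topologies That Force Long Schedules

Both constructions generalize the example in Section 1.1.

**Definition 14 (Staircase).** A *staircase of length $m$* consists of a directed path $S$ and directed paths $D_1,\dots,D_m$, the *detours*. Each $D_j$ has only its first and last vertex in common with $S$, and these occur on $S$ in that order. The subpath $S_j$ between them is the *span* of $D_j$. For each $j<m$ we require:

- a directed edge that lies in $S_j$ and $S_{j+1}$ and in no other span;
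- a directed edge that lies in $D_j$ and $D_{j+1}$ and in no other detour.

A colouring of $\{1,\dots,m\}$ is *proper* if cycles $S_j\cup D_j$ of the same colour are disjoint.

**Lemma 15.** *Let $H$ contain a staircase of length $m$.*

1. *If it has a proper colouring with at most $k$ colours, then $\rho_k(H)\ge m$.*
2. *If $3$ divides $m$ and the colouring $j\bmod3$ is proper, then $\rho_{2q+1}(H)\ge(2q+1)m/3$ for every $q\ge1$.*

*Proof.* Give each colour a set of flows of total demand $q$. In the first case, take $q=1$ and one flow per colour. In the second, colours 1 and 2 receive $q$ unit flows each, and colour 0 receives one flow of demand $q$.

The old path of a flow follows $S$, except that it takes the even-numbered detours of its colour. Its new path takes the odd-numbered detours of its colour instead. These pairs are acyclic, and their blocks are the cycles $S_j\cup D_j$. Let $a_j$ be the total demand that has been switched on the $j$th cycle.

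Consider the two shared edges for $j$ and $j+1$. The load of one is its initial load plus $a_{j+1}-a_j$. Set its capacity to its initial load. The load of the other is its initial load plus $a_j-a_{j+1}$. In the second case, and only for $j\equiv1\pmod3$, set its capacity to its initial load plus one. Set all other capacities to the total demand.

The capacity constraints now say that $a_1\ge a_2\ge\dots\ge a_m$. In the second case they also say that $a_j\le a_{j+1}+1$ for $j\equiv1\pmod3$.

In the first case, the blocks can be switched in the order $1,\dots,m$ and in no other order. In the second case, $a_1$ and $a_2$ must increase alternately by one until both equal $q$. Then $a_3$ jumps to $q$, and only then can the next triple begin.

So both instances are feasible, and the sequence of values of $(a_1,\dots,a_m)$ is forced. Consecutive switches in this sequence concern different cycles, so they cannot be exchanged. Hence no round contains two switches. The numbers of switches are $m$ and $(2q+1)m/3$, respectively. ∎

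*Proof of the lower bound in Theorem 1.* We may assume $\lambda\ge8$. Take a ladder with $\lambda$ rungs and let $S$ be its top rail. For $1\le j\le\lfloor\lambda/2\rfloor-1$, let $D_j$ go down rung $2j-1$, along the bottom rail and up rung $2j+2$.

This is a staircase, with the shared edges for $j$ and $j+1$ lying between rungs $2j+1$ and $2j+2$. Cycles whose indices differ by at least two are disjoint.

For $k=2$, apply Lemma 15(1) with the colouring $j\bmod2$. For $k\ge3$, keep the first $3\lfloor(\lambda-2)/6\rfloor$ detours and apply Lemma 15(2) with $q=\lfloor(k-1)/2\rfloor$. ∎

*Proof of Theorem 2.* On the $2\times\lambda$ grid, a flow has at most $2\lambda$ blocks, since their first vertices are distinct. Lemma 9 gives the first claim.

For the second claim, let $d=3$ if $k=2$, and $d=k-1$ otherwise. In both cases $d\ge\sqrt k$.

**Gadgets.** Each gadget has a left end, a right end and a top. A gadget of height 0 has vertices $u,v,p,p',w$ and edges $uv,up,pp',p'v,wp,wp'$. Its left end is $u$, its right end is $v$, and its top is $w$.

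A gadget of height $i+1$ contains $d$ copies of the gadget of height $i$ in a row. An edge joins the right end of each copy to the left end of the next. The two outermost ends are the ends of the new gadget. We also add a *head*, which contains the new top $c$.

- If $k\ge3$, the head is the single vertex $c$, adjacent to the tops of all copies.
- If $k=2$, the head is a 4-cycle $c\,c_1c_2c_3$, with $c_a$ adjacent to the top of the $a$th copy.

Let $H$ be the gadget of height $h$. Drawing each head above its copies shows that $H$ is planar. For $k\le3$ its maximum degree is three. Number its $n=d^h$ gadgets of height 0 from left to right, and index their vertices accordingly.

**A long staircase.** We define paths $Z_0,\dots,Z_n$. The path $Z_0$ runs from the top to $w_1$, the path $Z_j$ runs from $w_j$ to $w_{j+1}$, and $Z_n$ runs from $w_n$ to the top.

At height 0, both paths are the single vertex $w$. In the recursive step, join the last path of each copy to the first path of the next through the head, and prolong the two outermost paths to $c$. For $k=2$, the four paths through the head use the edges $cc_1$, $c_1c_2$, $c_2c_3$ and $c_3c$, respectively.

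These paths can be coloured with $k$ colours so that paths of equal colour are disjoint, even if two distinct colours are prescribed for $Z_0$ and $Z_n$. This is clear at height 0. In the recursive step, give the $d+1$ paths through the head distinct colours if $k\ge3$, and alternating colours if $k=2$. The first and last path of each copy then have different colours, so induction applies.

Let $S=u_1v_1u_2v_2\dots u_nv_n$, and for $1\le j<n$ let
$$D_j=u_j\,p_j\,p_j'\;Z_j\;p_{j+1}\,p_{j+1}'\,v_{j+1}.$$
This is a staircase, with shared edges $(u_{j+1},v_{j+1})$ and $(p_{j+1},p'_{j+1})$ for $j$ and $j+1$.

Give $j$ the colour of $Z_j$. Consecutive paths $Z_j$ meet, so they have different colours. Cycles of equal colour therefore use different gadgets of height 0 and disjoint paths $Z_j$, and the colouring is proper. Lemma 15(1) gives $\rho_k(H)\ge d^h-1\ge k^{h/2}-1$.

**No long ladder.** Take a ladder in $H$ with $r\ge2$ rungs. Consecutive rungs bound $r-1$ cycles, which we call *cells*. Each vertex lies in at most two cells. Call the four ends of the first and last rung *corners*.

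Suppose a gadget contains a cell, and hence a rung. The four rail segments from this rung to the corners are edge-disjoint, and at most three edges leave the gadget. So the gadget contains a corner. Consequently, at most four gadgets of each height contain a cell.

Assign each cell to the smallest gadget containing it. If this gadget has positive height, the cell meets its head, because without the head the edges between the copies lie on no cycle of the gadget. Such a gadget is thus assigned at most eight cells. A gadget of height 0 has five vertices and contains at most one cell. Therefore $r-1\le32(h+1)$. ∎

## 5 Related Work

Foerster, Schmid and Vissicchio [7] survey consistent network updates. The block decomposition is due to Amiri, Dudycz, Schmid and Wiederrecht [2], who decide feasibility in time $2^{O(k\log k)}|G|$ when the union of all paths is acyclic. The weaker assumption of acyclic pairs, the optimal algorithm for two flows, and the experiment behind our question come from [1]. Those algorithms solve a given instance. Theorem 1 instead bounds the optimum over all instances on a topology. Its constants are large, and it does not predict the value six observed in [1].

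Other bounds on the number of rounds relax the constraints. Ludwig, Marcinkowski and Schmid [10] obtain $O(\log n)$ rounds for one flow on $n$ vertices under relaxed loop-freedom, without capacities. Henzinger, Paz, Pourdamghani and Schmid [8] shorten schedules by allowing temporary overload. Excluded minors also appear in the different setting of failover routing; see Bentert and Schmid [3]. We know of no earlier characterization of the topologies that admit short congestion-free schedules.

The closest graph-theoretic work is by Huynh, Joret, Micek, Seweryn and Wollan [9]. They show that a class excludes a ladder exactly when it has bounded 2-treedepth, a variant of treedepth defined through 2-connected subgraphs. Once schedules are reduced to chains, their theorem already gives some bound in terms of $k$ and $\lambda$, and Lemma 10 is their argument applied to chains. Lemmas 11–13 remove the remaining factor $\log\lambda$ from the exponent, and Theorem 2 shows that the resulting exponent is optimal up to a constant factor.

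Several other ingredients are classical. Lemma 9 uses the usual layering of an acyclic digraph by longest paths, and bridges go back to Tutte. The pruning move is similar to the halving argument for agreement subtrees of a caterpillar and an arbitrary tree; see Steel and Székely [11]. The topologies in Theorem 2 are modelled on Halin graphs.

## 6 Conclusion and Future Work

For acyclic flow pairs, the worst-case number of rounds of a topology is bounded above and below in terms of its ladder number and the number of flows. For large $\lambda$ it ranges from $\Theta(k\lambda)$ to $k^{\Theta(\lambda)}$, and both extremes occur.

Two extensions remain open. The first concerns pairs that are not acyclic. There the block decomposition is unavailable, and we do not know the correct dependence on $k$ and $\lambda$. The second concerns topologies with one-way links. Our upper bound applies to them through the underlying undirected graph, but the lower bound needs a suitably oriented ladder. A characterization would have to identify the directed obstructions.
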